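# ON THE SHARPNESS OF THE SQUARE ROOT ESTIMATE FOR SSOR PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Axelsson's upper bound for the condition number of an SSOR-preconditioned matrix is shown to have a converse. For every Hermitian positive definite matrix of order $N$, the optimized bound for the point method exceeds the true optimum by a factor of at most $(1+o(1))(\ln N)/2\pi$, and the constant $1/2\pi$ is best possible. If the matrix has an ordering vector of width $q$, the factor is $O(1+\ln q)$, independently of $N$. For families of bounded width, which include fixed-range schemes on naturally ordered grids, Axelsson's sufficient condition for reducing the condition number to the order of its square root is therefore also necessary. On the other hand, there are matrices with at most five non-zero elements per row for which SSOR beats the square root by a factor of order $\ln N$.

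## CONTENTS

1. Introduction
2. The classical estimate
3. Matrices with an ordering vector
4. On general matrices and individual parameters
5. Matrices for which the logarithm occurs
6. Discretized elliptic problems
7. The model problem

References

## 1. INTRODUCTION

Let $A=D+L+L^*$ be Hermitian positive definite, with (block) diagonal part $D$ and strictly lower triangular part $L$. A standard way of solving $Au=f$ is to apply Chebyshev or conjugate gradient acceleration with the SSOR matrix

$$C=\frac{1}{2-\omega}\Big(\frac D\omega+L\Big)\Big(\frac D\omega\Big)^{-1}\Big(\frac D\omega+L^*\Big),\qquad 0<\omega<2 .$$

We write $\kappa(\omega)$ for the spectral condition number of $C^{-1}A$, $\kappa_{\rm opt}$ for its infimum over $\omega$, and $\kappa_0$ for the condition number of $D^{-1}A$.

Let $\nu$ and $K$ be the best constants in the inequalities

$$\text{(i)}\ \ (Ax,x)\ge\nu(Dx,x),\qquad \text{(ii)}\ \ (LD^{-1}L^*x,x)-\tfrac14(Dx,x)\le K(Ax,x).$$

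Axelsson$^{1)}$ proved that

$$\kappa_{\rm opt}\le\Gamma+\tfrac12,\qquad \Gamma=\sqrt{\frac{1+2K}{2\nu}} . \tag{1}$$

A bounded $K$ thus gives $\kappa_{\rm opt}=O(\sqrt{\kappa_0})$. For discontinuous coefficients on a mesh of width $h$ he obtained only $O(h^{-3/2})$.

The proof of (1) replaces the largest eigenvalue of $C^{-1}A$ by 1. That eigenvalue tends to zero as $\omega$ approaches either end of its range. When $K$ is large, it is therefore unclear whether the method fails or only the estimate. When $K$ is bounded, it is unclear whether some $\omega$ does much better than the square root. We ask how far, for a given matrix, (1) can be from the truth.

The answer depends on the following quantity. We say that $A$ has an *ordering vector of width* $q\ge1$ if integers $t_i$ can be attached to the diagonal blocks so that

$$1\le t_j-t_i\le q\quad\text{whenever } i<j \text{ and } A_{ij}\neq0 .$$

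Width 1 is Young's consistent ordering, and $t_i=i$ is always admissible with $q=N$. In Section 3 it will be shown that

$$\frac{\sqrt{\kappa_0}}{10+3\ln q}\ \le\ \frac{2\Gamma}{10+3\ln q}\ \le\ \kappa_{\rm opt}\ \le\ \Gamma+\tfrac12 . \tag{2}$$

No assumption is made on the signs or the smoothness of the elements. We also determine $\kappa(\omega)$ for every $\omega$, to within a factor $20+6\ln q$.

In Sections 4 and 5 we prove that, for the point method ($D$ diagonal),

$$\sup_A\frac{\Gamma+\frac12}{\kappa_{\rm opt}}\sim\frac{\ln N}{2\pi},\qquad N\to\infty, \tag{3}$$

where $A$ ranges over the Hermitian positive definite matrices of order $N$. A logarithmic gain occurs even for very sparse matrices. Giving each unknown its own parameter in $(0,2)$ still cannot improve by more than $O(\ln N)$ on the square root of the best diagonally scaled condition number.

Sections 6 and 7 deduce exact orders for several discretizations. In particular, the order $h^{-3/2}$ for Axelsson's interface scheme cannot be improved by any $\omega$ or any ordering of the points.

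All results concern condition numbers. The conjugate gradient method can profit from isolated eigenvalues, and no lower bound on its number of iterations is claimed.

## 2. THE CLASSICAL ESTIMATE

The SSOR method is due to Sheldon$^{2)}$. Habetler and Wachspress$^{3)}$ and Young$^{4)}$ estimated its rate through the spectral radius of $D^{-1}LD^{-1}L^*$. Condition (ii) refines that approach, and (1) has become the textbook result [see Axelsson and Barker$^{5)}$].

Less is known in the opposite direction. Fourier analysis gives the spectrum for periodic problems with constant coefficients [Chan and Elman$^{6)}$], and Ref. 7 studies limitations connected with parallel orderings. Oswald$^{8)}$ showed that triangular truncation causes a logarithmic *loss* in the worst-case rate of SOR [see also Oswald and Zhou$^{9)}$]. Related logarithmic bounds for Cholesky factors are due to Edelman and Mascarenhas$^{10)}$ and to Drmač, Omladič and Veselić$^{11)}$, and we use such a bound in Section 4. We know of no earlier converse to (1) valid for each positive definite matrix.

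Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes none of the quantities above, so we assume $D=I$. Norms are Euclidean or spectral. Put

$$U=L^*,\qquad E=\tfrac12I+U,\qquad \tau=\frac1\omega-\frac12>0 .$$

Then $A=E+E^*$ and $2\tau C=(\tau I+E)^*(\tau I+E)$. Since $E^*E=\frac12A+LU-\frac14I$, we have

$$\gamma:=K+\tfrac12=\max_{x\ne0}\frac{\|Ex\|^2}{(Ax,x)},\qquad \Gamma=\sqrt{\gamma/\nu}.$$

From $(Ax,x)\le2\|Ex\|\|x\|$ we get $\gamma\ge\|A\|/4$. Consequently

$$\Gamma\ge\tfrac12\sqrt{\kappa_0},\qquad\text{and}\qquad \Gamma\ge\frac{\|x\|\,\|Ex\|}{(Ax,x)}\quad\text{for all }x\ne0 . \tag{4}$$

Let $m$ and $M$ be the smallest and largest eigenvalues of $C^{-1}A$. We have

$$2\tau(Cx,x)=\tau^2\|x\|^2+\tau(Ax,x)+\|Ex\|^2 . \tag{5}$$

Estimating each term from above, and then testing with the extremal vectors for $\nu$ and $\gamma$, we find

$$\tfrac12\hat\kappa(\omega)\le\frac1m\le\hat\kappa(\omega),\qquad \hat\kappa(\omega)=\frac{\tau^2/\nu+\tau+\gamma}{2\tau}. \tag{6}$$

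The function $\hat\kappa$ is Axelsson's bound, and its minimum is $\Gamma+\frac12$. The difficulty thus lies entirely in $M$.

To study $M$, let

$$X=(\tau I+E)^{-1},\qquad W=(E-\tau I)X .$$

Then

$$I-W=2\tau X,\qquad I+W=2EX,\qquad I-W^*W=2\tau X^*AX . \tag{7}$$

The last matrix is similar to $C^{-1}A$. Hence $\|W\|\le1$, $M\le 1$, and the smallest singular value of $W$ is $\sqrt{1-M}$. Also, $W$ is upper triangular with diagonal $(\omega-1)I$, so that

$$M\ge\omega(2-\omega)=\frac{2\tau}{(\tau+\frac12)^2}. \tag{8}$$

Let $\sigma_0$ and $\sigma_1$ be the smallest and largest singular values of $E$, and define

$$b(\omega)=\frac{4\tau\sigma_1}{(\tau+\sigma_0)(\tau+\sigma_1)},\qquad \Phi=\|I-W\|\,\|I+W\| .$$

We claim that

$$M\le b(\omega)\le\Phi,\qquad \Gamma\le\frac{\Phi}{2m}. \tag{9}$$

If $\|x\|=1$ and $p=\|Ex\|$, then $(Ax,x)\le2p$, and (5) gives

$$(Ax,x)/(Cx,x)\le4\tau p/(\tau+p)^2\le b(\omega).$$

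Next, (7) gives $\|I-W\|\ge2\tau/(\tau+\sigma_0)$ and $\|I+W\|\ge2\sigma_1/(\tau+\sigma_1)$, so $b(\omega)\le\Phi$. Finally, for $x=Xy$ we have $(Ax,x)\ge m\|y\|^2/2\tau$. By (7), therefore,

$$\frac1\nu\le\frac{\|I-W\|^2}{2\tau m},\qquad \gamma\le\frac{\tau\|I+W\|^2}{2m},$$

and multiplication completes the proof of (9).

It remains to bound $\Phi$ by a multiple of $M$. In other words, we must show that if $W$ is nearly unitary, then it is near $I$ or $-I$.

## 3. MATRICES WITH AN ORDERING VECTOR

We will prove the following statement, for both the point and the block method.

*Let $A$ be Hermitian positive definite with an ordering vector of width $q$, and let $\Lambda=10+3\ln q$. Then, for $0<\omega<2$,*

$$\Phi\le\Lambda M, \tag{10}$$

*and hence*

$$\frac{b(\omega)\hat\kappa(\omega)}{2\Lambda}\le\kappa(\omega)\le b(\omega)\hat\kappa(\omega),\qquad \kappa(\omega)\ge\frac{2\Gamma}{\Lambda}. \tag{11}$$

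*For a Stieltjes matrix (real symmetric, positive definite, with non-positive off-diagonal elements), the same holds with $\Lambda=10$ in every ordering.*

The inequalities (11) follow from (6), (9) and (10). Together with (1) and (4) they give (2). If $\omega=1$, then $M=1$ and $\Phi\le4$, so in proving (10) we may suppose $\tau\ne\frac12$.

The idea is to join $W$ to its diagonal by an analytic family of contractions, none of which is farther from being unitary than $W$. Write $U=U_1+\dots+U_q$, where $U_k$ contains the blocks with $t_j-t_i=k$, and let

$$E(z)=\tfrac12I+\sum_{k=1}^qz^kU_k .$$

Define $X(z)$ and $W(z)$ from $E(z)$ as before. Since $E(z)-\frac12I$ is strictly triangular, $X(z)$, $W(z)$ and $W(z)^{-1}$ are matrix polynomials.

For $|z|=1$, the unitary matrix $\operatorname{diag}(z^{t_i}I)$ transforms $E$ into $E(z)$ by similarity. The maximum principle therefore gives, for $|z|\le1$,

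$$E(z)+E(z)^*\ge0, \tag{12}$$

$$\|X(z)\|\le\|X\|,\qquad \|W(z)^{-1}\|\le\|W^{-1}\|=(1-M)^{-1/2}. \tag{13}$$

From (12) we have $\|W(z)\|\le1$ and $\|X(z)\|\le1/\tau$. We need three further estimates, for $0\le r<1$.

First, $U_k$ is a Fourier coefficient of the positive semidefinite function $E(e^{i\theta})+E(e^{i\theta})^*$, whose mean is $I$. The Cauchy–Schwarz inequality gives

$$\|U_k\|\le1,\qquad\text{so that}\qquad \|E'(r)\|\le q^2 . \tag{14}$$

Secondly, the function $\operatorname{Re}(E(z)x,x)$ is non-negative and harmonic, and equals $\frac12\|x\|^2$ at the origin. Harnack's inequality gives

$$\operatorname{Re}(E(r)x,x)\ge\frac{1-r}{2(1+r)}\|x\|^2,\qquad\text{so that}\qquad \|X(r)\|\le2\,\frac{1+r}{1-r}. \tag{15}$$

Thirdly,

$$\|W'(r)\|\le\frac{M}{1-r^2}. \tag{16}$$

This is a form of the matrix Schwarz–Pick lemma. To verify it, expand

$$W\Big(\frac{r+z}{1+rz}\Big)=F_0+F_1z+\cdots,\qquad F_0=W(r),\quad F_1=(1-r^2)W'(r).$$

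Applying this contraction to $x+zy$ and integrating over $|z|=1$, we obtain

$$\|F_0x\|^2+\|F_1x+F_0y\|^2\le\|x\|^2+\|y\|^2 .$$

Take $\|x\|=1$, $v=F_1x$ and $y=(M^{-1}-1)F_0^{-1}v$. By (13),

$$1-M+M^{-2}\|v\|^2\le1+(1-M)M^{-2}\|v\|^2 .$$

Thus $\|v\|\le M$, which is (16).

We now integrate along $[0,1]$. It is convenient to put $r=\tanh u$, so that

$$du=\frac{dr}{1-r^2},\qquad \frac{1+r}{1-r}=e^{2u},\qquad 1-r\le2e^{-2u}.$$

Suppose first that $\tau<\frac12$. Let $g=M/2\tau$ and $\rho=\|X\|/g$. By (8), $g>1$. By (7) and (9),

$$M\le\Phi\le2\|I-W\|=2\rho M,$$

so $\rho\ge\frac12$. Since $X'=-W'/2\tau=-XE'X$, the estimates (13), (14) and (16) give

$$\|X'(r)\|\le\min\Big\{\frac g{1-r^2},\ q^2\rho^2g^2\Big\}.$$

Let $0\le u_1\le u_2$. We use (15) at $u_1$, the first derivative bound between $u_1$ and $u_2$, and the second bound beyond $u_2$. This yields

$$\rho g=\|X(1)\|\le2e^{2u_1}+g(u_2-u_1)+2q^2\rho^2g^2e^{-2u_2}.$$

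The choice $e^{2u_1}=g$, $e^{2u_2}=4q^2\rho^2g$ is admissible, and with it $g$ cancels:

$$\rho\le\tfrac52+\ln(2q\rho).$$

Since $\ln\rho\le\rho/3+\ln3-1$, we get

$$\rho\le\tfrac32\big(\tfrac32+\ln6+\ln q\big)<5+\tfrac32\ln q .$$

This proves (10) for $\tau<\frac12$.

Suppose next that $\tau>\frac12$. By (8), $M\ge\omega\ge1/2\tau$. Hence $\|I+W(0)\|=\omega\le M$, and

$$\|W'(r)\|=2\tau\|X(r)E'(r)X(r)\|\le2q^2/\tau\le4q^2M .$$

Using (16) up to $u=\ln4q$ and the last bound thereafter, we find

$$\|I+W\|\le\big(\tfrac32+\ln4q\big)M .$$

Since $\Phi\le2\|I+W\|$, (10) follows again.

Consider finally a Stieltjes matrix. Before normalization, $D=c(I-P)$ with $c>0$, $P$ elementwise non-negative and $\|P\|<1$. The binomial series shows that $D^{-1/2}$ is non-negative, so the normalized $U$ is elementwise non-positive. We now take $E(z)=\frac12I+zU$. If $|x|$ denotes the vector of moduli, then

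$$|(Ux,x)|\le-(U|x|,|x|)\le\tfrac12\|x\|^2 .$$

Thus (12) holds, and so does (14) with $q=1$.

For $\tau<\frac12$, the polynomials $X(z)$ and

$$W(z)^{-1}=I+2\tau\big[(\tfrac12-\tau)I+zU\big]^{-1}$$

have elementwise non-negative coefficients. This gives (13), and the preceding proof applies with $q=1$. For $\tau>\frac12$ we use $\|E\|\le\frac32$ and (7) to obtain directly

$$\|I+W\|\le\min\{2,3/\tau\}\le4\omega\le4M .$$

This completes the proof.

We can now decide the status of condition (ii), and of the alternative test by the skew-Hermitian part $S=\frac12(L-L^*)$ which Axelsson$^{1)}$ proposed for finite elements. Let

$$\beta=\max_{x\ne0}\|Sx\|^2/(Ax,x).$$

From $E=\frac12A-S$ we have $|\sqrt\gamma-\sqrt\beta|\le\frac12\|A\|^{1/2}$. Moreover $\gamma\ge\|A\|/4$, and $1\le\|A\|\le2q+1$ by (14). Writing $\asymp$ for inequality in both directions up to constant factors, we conclude from (2):

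*In any family of positive definite matrices of bounded width, or of Stieltjes matrices,*

$$\kappa_{\rm opt}\asymp\sqrt{(1+2K)\kappa_0}\asymp\sqrt{(1+\beta)\kappa_0}.$$

*In such a family, $\kappa_{\rm opt}=O(\sqrt{\kappa_0})$ if and only if $K$, or equivalently $\beta$, is bounded.*

## 4. ON GENERAL MATRICES AND INDIVIDUAL PARAMETERS

From now on we consider the point method. Let $\theta_N$ be the norm of the map which takes an $N\times N$ matrix to its strictly upper triangular part. It is known that $\theta_N\sim\pi^{-1}\ln N$ [see Mathias$^{12)}$]. Put $c_N=(\theta_N+5)/2$.

Let $W$ be any upper triangular matrix with real diagonal such that $\Delta=I-W^*W$ satisfies $0\le\Delta\le MI$, where $M\le1$. Let $J$ be the diagonal matrix of the signs of its diagonal elements, with sign $+1$ for a zero. Then

$$\|W-J\|\le c_NM . \tag{17}$$

Apart from the constant, this is the inequality of Edelman and Mascarenhas$^{10)}$. We include a proof because the constant is needed.

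The case $M=1$ is trivial. For $M<1$, let $I-s\Delta=R_s^*R_s$ be the Cholesky factorization, $0\le s\le1$. Then $R_0=I$, $R_1=JW$ and $\|R_s\|\le1$. Differentiation gives

$$R_s'R_s^{-1}+(R_s'R_s^{-1})^*=-H_s,\qquad H_s=(R_s^{-1})^*\Delta R_s^{-1},$$

where $0\le H_s\le\mu I$ with $\mu=M/(1-M)$.

The matrix $-R_s'R_s^{-1}$ is upper triangular with real diagonal. It is therefore the strictly upper part of $H_s-\frac12\mu I$ plus half the diagonal of $H_s$, and its norm is at most $\frac12(\theta_N+1)\mu$. Integrating, we get

$$(1-M)\|W-J\|\le\tfrac12(\theta_N+1)M .$$

Since $\|W-J\|\le2$, this implies (17).

For the matrix $W$ of Section 2 we have $J=\pm I$, so $\Phi\le2c_NM$. From (9) it follows that, *for every Hermitian positive definite matrix of order $N$ and every $\omega\in(0,2)$,*

$$\Gamma+\tfrac12\le\big(\tfrac12\theta_N+3\big)\kappa(\omega). \tag{18}$$

This is the upper half of (3).

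Now let unknown $i$ have its own parameter $\omega_i\in(0,2)$, used in both sweeps. The preconditioning matrix becomes

$$C=(\tfrac12B+E)^*B^{-1}(\tfrac12B+E),\qquad B=\operatorname{diag}(2/\omega_i-1).$$

Let $\kappa_d$ be the infimum of the condition numbers of $FAF$ over all positive diagonal matrices $F$. We will show that, *for every Hermitian positive definite $A$ and every such choice of parameters,*

$$\kappa(C^{-1}A)\ge\frac{\sqrt{\kappa_d}}{4c_N}. \tag{19}$$

Scale $A$, $E$ and $C$ on both sides by $B^{-1/2}$. Then (7) holds with $\tau=\frac12$, and $W$ is upper triangular with real diagonal, so (17) applies. Put $\varepsilon=c_NM$ and $P_\pm=\frac12(I\pm J)$, and define the diagonal quadratic form

$$[x]^2=\varepsilon^{-2}\|P_+x\|^2+\tfrac14\|P_-x\|^2 .$$

By (17), both $P_+(I-W)$ and $P_-(I+W)$ have norm at most $\varepsilon$. Write $x=(I-W)y$, so that $(Ax,x)=(\Delta y,y)\ge m\|y\|^2$. Then

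$$[x]^2\le2\|y\|^2\le\frac2m(Ax,x).$$

In the other direction,

$$(Ax,x)=\operatorname{Re}\,(x,(I+W)y)\le\big(2\|P_+x\|+\varepsilon\|P_-x\|\big)\|y\|\le2\sqrt2\,\varepsilon\,[x]\,\|y\| .$$

Using $m\|y\|^2\le(Ax,x)$ once more, we get $(Ax,x)\le8\varepsilon^2[x]^2/m$. The two bounds give $\kappa_d\le16\varepsilon^2/m^2$, which is (19).

The form of the middle factor of $C$ matters here. The estimate does not extend to incomplete factorizations $(\tilde D+L)\tilde D^{-1}(\tilde D+L^*)$, which can be exact for tridiagonal matrices.

## 5. MATRICES FOR WHICH THE LOGARITHM OCCURS

As $\omega\to2$, the matrix $X^*AX$ in (7) tends to $E^{-1}+(E^{-1})^*$. This is a special case of the identity behind Eisenstat's implementation$^{13)}$. It allows us to prescribe the preconditioned matrix first and to recover $A$ afterwards.

Let $G$ be positive definite with unit diagonal. Write $G=Y+Y^*$, where $Y$ is upper triangular with diagonal $\frac12I$, and put $E=(4Y)^{-1}$. Then

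$$A=E+E^*=4E^*GE$$

is positive definite with unit diagonal. Letting $\omega\to2$, and testing with $x=4Yv$, we find

$$\kappa_{\rm opt}\le\kappa(G),\qquad \Gamma\ge\frac{\|Yv\|\,\|v\|}{(Gv,v)},\qquad \kappa_0\ge\frac1\nu\ge\frac{4\|Yv\|^2}{(Gv,v)} . \tag{20}$$

We start from a circulant of the kind usual in estimates of triangular truncation. Let $G_0$, of order $2n$, have the element $c(l-j)$ in position $(j,l)$, where

$$c(k)=\frac1n\sum_{p=1}^ne^{i\pi pk/n}.$$

It has unit diagonal, is twice an orthogonal projection of rank $n$, and annihilates $e=(1,\dots,1)^T$. For $0<k<2n$, summation gives

$$\operatorname{Im}c(k)=\begin{cases}n^{-1}\cot(\pi k/2n),&k\text{ odd},\\0,&k\text{ even}.\end{cases}$$

For odd $k\le n$ this equals $2/(\pi k)+O(1/n)$, and $\operatorname{Im}c(2n-k)=-\operatorname{Im}c(k)$. If $U_0$ is the strictly upper part of $G_0$, then

$$\operatorname{Im}(U_0e)_j=\sum_{k=1}^{2n-j}\operatorname{Im}c(k)=\frac1\pi\ln\min\{j,\,2n+1-j\}+O(1),$$

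uniformly in $j$. Averaging over $j$, we obtain

$$\|U_0e\|\ge\big(\pi^{-1}\ln n-O(1)\big)\|e\| . \tag{21}$$

Take $G=\delta I+(1-\delta)G_0$, with $0<\delta<1$, and $v=e$. Then $\kappa(G)\le2/\delta$ and $(Ge,e)=\delta\|e\|^2$, so (20) and (21) give

$$\frac{\Gamma}{\kappa_{\rm opt}}\ge\frac{1-\delta}{2\pi}\ln n-O(1).$$

For odd order, replace $G_0$ by $G_0\oplus1$ and extend $e$ by zero. Since $\delta$ is arbitrary, this and (18) prove (3).

This construction does not control the sparsity of $A$, and one might expect sparsity to remove the logarithm. It does not.

*There is a constant $c>0$ such that, for all large $n$, some real symmetric positive definite matrix of order $N=4n^3+16n^2-6n$ has unit diagonal, at most five non-zero elements per row, $K\le0$, and*

$$\kappa_{\rm opt}\le\frac{\sqrt{\kappa_0}}{c\ln N}. \tag{22}$$

We will construct a Gram matrix whose triangular part has a sparse inverse. The device is related to the realization of lossless systems by plane rotations [cf. Dewilde and van der Veen$^{14)}$].

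Replace each element $a+ib$ of $G_0$ by the block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. The result is the Gram matrix of unit vectors $g_1,\dots,g_{4n}\in\mathbb R^{2n}$ with $\sum g_jg_j^T=2I$. Let $V$ be its strictly upper part and $w$ the real form of $e$. Then

$$\sum_jw_jg_j=0,\qquad \|Vw\|\ge\big(\pi^{-1}\ln n-O(1)\big)\|w\| . \tag{23}$$

We build a list of unit vectors $u_1,\dots,u_N$. At each stage, $2n$ members of the list are called *current*, and they form an orthonormal basis of $\mathbb R^{2n}$. The list begins with any such basis. Two kinds of step are allowed:

- A *copy* retires one current member and appends an equal vector.
- A *rotation* retires two current members and appends an orthonormal basis of their plane.

The appended members become current, and the retired ones are called their *parents*.

For $j=1,\dots,4n$ in turn, we first perform $2n-1$ rotations which make $g_j$ a current member. This is done as in Givens elimination, by collecting its components one at a time. We then copy that member $n^2$ times in succession. The list has $4n^3$ copies and $16n^2-6n$ other members.

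Let $T_{pk}=(u_p,u_k)$ if $k$ is a parent of $p$, and $T_{pk}=0$ otherwise. Then $T$ is strictly lower triangular. It consists of orthogonal blocks of order 1 or 2, occupying disjoint rows and disjoint columns. Hence $\|T\|\le1$, and each row and column has at most two non-zero elements. For every member outside the initial basis,

$$u_p=\sum_kT_{pk}u_k . \tag{24}$$

Let $H$ be the Gram matrix of the list, and let $Z$ be its lower triangular part, including the diagonal. We claim that $(I-T)Z=I$. Fix a column $l$, and count the initial basis as one step.

If $p$ is appended in the same step as $l$, or earlier, then $Z_{pl}=\delta_{pl}$. All parents of $p$ precede $l$, so $(TZ)_{pl}=0$.

If $p$ is appended in a later step, consider a parent $k$ of $p$. When $k<l$, the members $k$ and $l$ were current together, so they are orthogonal. Thus $Z_{kl}=(u_k,u_l)$ whether $k<l$ or $k\ge l$. Now (24) gives $(TZ)_{pl}=(u_p,u_l)=Z_{pl}$, and the claim is proved.

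Apply (20) with $G=\frac12(I+H)$. Then $Y=\frac12Z^T$ and $E=\frac12(I-T^T)$, so

$$A=I-\tfrac12(T+T^T).$$

This matrix has at most five non-zero elements per row. It satisfies $\|L\|\le\frac12$, so $K\le0$. Moreover,

$$\kappa_{\rm opt}\le1+\|H\|=1+\Big\|\sum_pu_pu_p^T\Big\|\le1+2n^2+16n^2\le19n^2 .$$

Let $v_p=w_j$ on the $n^2$ copies of $g_j$, and $v_p=0$ on all other members. By (23), $Hv=0$, and $\|v\|=n\|w\|$. At a copy $p$ of $g_j$,

$$(Z^Tv)_p=n^2(Vw)_j+k_pw_j,\qquad 1\le k_p\le n^2 .$$

Consequently $\|Z^Tv\|\ge n^3(\|Vw\|-\|w\|)$, and (20) gives

$$\sqrt{\kappa_0}\ge\sqrt2\,\frac{\|Z^Tv\|}{\|v\|}\ge\sqrt2\,n^2\big(\pi^{-1}\ln n-O(1)\big).$$

This proves (22).

These matrices have an ordering vector of every width $q\ge N$, so the order $\ln q$ in (2) cannot be reduced. Nor can the order of $c_N$ in (19). Indeed, by a theorem of van der Sluis$^{15)}$, a positive definite matrix with at most five non-zero elements per row satisfies $\kappa_0\le5\kappa_d$.

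## 6. DISCRETIZED ELLIPTIC PROBLEMS

Let the unknowns lie at the points $ih$, $i\in\{1,\dots,n\}^d$, with $h=1/(n+1)$. Suppose that $A$ is real, that its elements are bounded, and that its diagonal is bounded away from zero. Suppose also that $a_{ij}=0$ for $\|i-j\|_\infty>R$, with $R$ fixed. Constants below are independent of $h$, which is taken small. We no longer normalize $D$, and we write $E=\frac12D+L^*$.

In the natural (lexicographic) ordering,

$$t(i)=\sum_{k=1}^d(R+1)^{k-1}i_k$$

is an ordering vector of width $(R+1)^d-1$. Thus $\kappa_{\rm opt}\asymp\Gamma$ for every such scheme. For Stieltjes matrices the same is true in every ordering.

Consider first a scheme whose row sums vanish in a fixed open interior region $\Omega_0$. With $<$ referring to the ordering of the unknowns, let

$$\mu_i=\sum_{j<i}a_{ij}-\sum_{j>i}a_{ij}.$$

Wherever the row sum vanishes,

$$(Ex)_i=\sum_{j>i}a_{ij}(x_j-x_i)-\tfrac12\mu_ix_i . \tag{25}$$

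Take $x_i=\varphi(ih)$, where $\varphi$ is smooth, is supported in $\Omega_0$, and equals 1 near a closed cube $\Omega_1$. Then

$$\|x\|\asymp h^{-d/2},\qquad (Ax,x)=-\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2=O(h^{2-d}),$$

and $(Ex)_i=-\frac12\mu_i$ in $\Omega_1$. By (4) and (11), *in the natural ordering, or in any ordering if $A$ is a Stieltjes matrix,*

$$\kappa(\omega)\ge c\,h^{-2}\Big(h^d\sum_{ih\in\Omega_1}\mu_i^2\Big)^{1/2},\qquad 0<\omega<2 . \tag{26}$$

**Discontinuous coefficients.** In the five-point Dirichlet scheme of Ref. 1, the coefficient takes two fixed positive values $a_1\ne a_2$. They are separated by line segments running midway between mesh lines, and the coupling across a segment is $\bar a=2a_1a_2/(a_1+a_2)$.

Away from corners and the boundary, a point next to a segment on the first side has couplings $a_1,a_1,a_1,\bar a$. Since $\bar a\ne a_1$ and $\bar a<2a_1$, every ordering gives

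$$|\mu_i|\ge\min\{|a_1-\bar a|,\ 3a_1-\bar a\}>0 .$$

A fixed square centred on a segment contains at least $c/h$ such points. As $A$ is a Stieltjes matrix, (26) gives

$$\kappa(\omega)\ge c\,h^{-3/2}\quad\text{for every ordering and every }\omega .$$

This matches Axelsson's upper bound $O(h^{-3/2})$ for the natural ordering.

**Bicubic finite elements.** Consider the Dirichlet Laplacian on a uniform square mesh, with bicubic Lagrange elements, equally spaced nodes and the natural ordering. Here $A=\mathcal K\otimes\mathcal M+\mathcal M\otimes\mathcal K$, where $\mathcal K$ and $\mathcal M$ are the one-dimensional stiffness and mass matrices for elements of unit length. This is not a Stieltjes matrix.

Take a node, away from the boundary, which is an element endpoint in the fast coordinate and the first interior node in the slow coordinate. By symmetry, the couplings within its own mesh line contribute nothing to $\mu_i$. In the fast coordinate, the row sums of $\mathcal K$ and $\mathcal M$ are $0$ and $\frac14$. In the slow coordinate, the row of $\mathcal K$ is $\frac1{40}(-189,\,432,\,-297,\,54)$. Therefore

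$$\mu_i=\frac14\cdot\frac{-189+297-54}{40}=\frac{27}{80}.$$

Such nodes form a fixed fraction of the mesh, so (26) gives $\kappa_{\rm opt}\ge ch^{-2}$. Since $\kappa(\omega)\to\kappa_0=O(h^{-2})$ as $\omega\to0$, we have

$$\kappa_{\rm opt}\asymp h^{-2}.$$

For these elements, point SSOR gives no improvement in order.

**Equations of higher order.** Let $a_{ij}=a_{j-i}$ be a fixed real symmetric stencil with $a_0=1$, in the natural ordering, with zero values outside the cube. Suppose that its symbol is comparable to $|\xi|^{2p}$ on $[-\pi,\pi]^d$, where $p\ge1$ is an integer. We will show that

$$\kappa_{\rm opt}\asymp h^{1-2p}. \tag{27}$$

Put $I_k=\int|\xi|^{2k}|\hat x(\xi)|^2d\xi$. The discrete Friedrichs inequality gives $I_1\ge ch^2I_0$. By the Cauchy–Schwarz inequality, the quotients $I_{k+1}/I_k$ are non-decreasing. Also $(Ax,x)\asymp I_p$, while $\|Ex\|^2=O(I_1)$ because the symbol of $E$ vanishes at the origin. Hence $\nu\ge ch^{2p}$ and $\gamma=O(h^{2-2p})$, so $\Gamma=O(h^{1-2p})$.

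For the converse, consider

$$f(z)=\tfrac12+\sum_{j>0}a_jz^{t(j)} .$$

This polynomial has non-negative real part on the unit circle, and $f(1)=0$. Harnack's inequality, as in (15), gives $f'(1)\le-\frac14$. The vector $v=\sum_{j>0}a_j\,j$ is therefore non-zero, since $t(v)=f'(1)$.

For $x_i=\varphi(ih)$ as above, we have $(Ex)_i=h\,v\cdot\nabla\varphi(ih)+O(h^2)$. Thus $\|Ex\|\ge ch\|x\|$, whereas $(Ax,x)=O(h^{2p})\|x\|^2$. Now (4) and (2) give (27).

For these schemes $\kappa_0\asymp h^{-2p}$, so SSOR gains exactly one power of $h$. This amounts to a square root only for equations of second order. For the thirteen-point biharmonic stencil the optimum is of order $h^{-3}$.

## 7. THE MODEL PROBLEM

We end by applying (11) to the five-point Dirichlet Laplacian on the unit square, in the natural ordering, with

$$\omega=\frac{2}{1+\zeta h},\qquad 0<\zeta\le h^{-1}.$$

After normalization, $\tau=\zeta h/2$, $\nu\asymp h^2$ and $\|U\|\le\frac12$. Hence $\frac14\le\gamma\le\frac12$ and $\frac12\le\sigma_1\le1$.

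Testing with the lowest eigenvector of $A$ gives $\sigma_0\le\sqrt{\gamma\nu}=O(h)$. The series $E^{-1}=2\sum_k(-2U)^k$ has fewer than $2/h$ non-zero terms, so $\sigma_0\ge h/4$. It follows that

$$\hat\kappa(\omega)\asymp\frac{\zeta+\zeta^{-1}}h,\qquad b(\omega)\asymp\frac{\zeta}{1+\zeta},\qquad \kappa(\omega)\asymp\frac{1+\zeta}{h},$$

uniformly in $\zeta$.

Thus, as $\zeta\to0$, the classical bound becomes infinite while the true condition number remains of order $h^{-1}$. This is consistent with the experiment in Ref. 1, where the conjugate gradient method, which needs no eigenvalue bounds, was found to be insensitive to $\zeta$.

## REFERENCES

1) O. Axelsson, On preconditioning and convergence acceleration in sparse matrix problems, CERN report, Geneva (1974).

2) J. W. Sheldon, On the numerical solution of elliptic difference equations, Math. Tables Aids Comput. **9** (1955).

3) G. J. Habetler and E. L. Wachspress, Symmetric successive overrelaxation in solving diffusion difference equations, Math. Comp. **15** (1961).

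4) D. M. Young, *Iterative solution of large linear systems* (Academic Press, 1971).

5) O. Axelsson and V. A. Barker, *Finite element solution of boundary value problems* (Academic Press, 1984).

6) T. F. Chan and H. C. Elman, Fourier analysis of iterative methods for elliptic problems, SIAM Review **31** (1989).

7) *Results on the effect of orderings on SSOR and ILU preconditionings*, Los Alamos report LA-UR-98-3841.

8) P. Oswald, On the convergence rate of SOR: a worst case estimate, Computing **52** (1994) 245–255.

9) P. Oswald and W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.

10) A. Edelman and W. F. Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, Numer. Linear Algebra Appl. **2** (1995).

11) Z. Drmač, M. Omladič and K. Veselić, On the perturbation of the Cholesky factorization, SIAM J. Matrix Anal. Appl. **15** (1994).

12) R. Mathias, The Hadamard operator norm of a circulant and applications, SIAM J. Matrix Anal. Appl. **14** (1993) 1152–1167.

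13) S. C. Eisenstat, Efficient implementation of a class of preconditioned conjugate gradient methods, SIAM J. Sci. Statist. Comput. **2** (1981).

14) P. Dewilde and A.-J. van der Veen, *Time-varying systems and computations* (Kluwer, 1998).

15) A. van der Sluis, Condition numbers and equilibration of matrices, Numer. Math. **14** (1969).
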